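# Bounded Response Time Is Undecidable for Priority-Driven ROS 2 Executors with Mutually-Exclusive Callback Groups and Unbounded Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobhani, Choi and Kim proposed a priority-driven multi-threaded executor for ROS 2, with a response-time analysis that covers arbitrary deadlines and mutually-exclusive callback groups. We ask how close any analysis of this executor can come to the true worst case. We use their discrete-time model, with unbounded queues and with every callback executing for at least one time unit. We prove that it is undecidable whether the worst-case response times are finite. This holds for periodic and for sporadic releases, with 18 chains, 20 groups, 19 threads on dedicated cores, execution times of at most 2, and every group utilized below 100%. With one more thread, this utilization condition alone guarantees finite response times. In the same model, every sound test built from the usual recurrences rejects some system with finite response times no matter how its deadlines are chosen. When deadlines are given, it is PSPACE-hard to distinguish a schedulable system from one with unbounded response times.

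## I. Introduction

A ROS 2 application consists of callbacks that form processing chains. A multi-threaded executor runs them non-preemptively on a pool of threads. Callbacks that must not overlap are placed in a mutually-exclusive callback group. By default each node has one such group [2], so an executor can easily serve more groups than it has threads.

Sobhani, Choi and Kim [1] made this executor follow chain priorities and gave a sufficient schedulability test for it. Their most general result, Theorem 6, allows both mutually-exclusive groups and deadlines longer than periods. They observe that their analysis becomes much more pessimistic when several instances of a chain can be outstanding.

A modest goal for a better analysis is to return some finite bound whenever the true response times are finite. For independent fixed-priority tasks on one processor, a utilization check settles whether they are. The chain model looks almost as simple: there is no branching, no data, and no feedback from completions to the releases of chains.

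We show that this goal cannot be reached. All results concern the discrete-time model of Sec. III, in which queues are unbounded, execution times are positive integers, and threads have dedicated cores. Our contributions are as follows:

- We locate the source of the difficulty (Sec. IV). If there are as many threads as groups, a classical queueing argument shows that underloaded groups have finite response times. A single missing thread removes this guarantee.
- We turn any two-counter machine into 18 chains in 20 groups on 19 threads (Sec. V). If $N\le\infty$ is the supremum of the machine's counter sum, the largest response time lies between $8N$ and $40N+13P$, where $P$ is the longest period. The lower bound uses synchronous periodic releases. The upper bound holds for all sporadic releases and all admissible execution times.
- We derive three limits on analysis (Sec. VI). Finiteness of response times is undecidable. Every sound test expressible in linear integer arithmetic fails, for all deadlines, on some system with finite response times. Separating schedulable systems from unbounded ones is PSPACE-hard.

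## II. Related Work

Response-time analysis for ROS 2 began with single-threaded executors [3], [4], and PiCAS [5] introduced the priority assignment used here. Multi-threaded executors were analyzed by Jiang et al. [6] and in [1]. Teper et al. [7] then showed that the standard multi-threaded executor can starve a callback in a mutually-exclusive group, a case that both analyses had missed. A recent survey is [2]. Such counterexamples refute particular bounds, whereas our result limits every analysis of the priority-driven executor.

Computing response times is NP-hard even for independent fixed-priority tasks on one processor [8]. Schedulability is undecidable for task automata [9], where a dense-time automaton releases tasks and can react to their completion. Our chains have no such controller.

The closest result is by Gamarnik and Katz [10]. They simulate a counter machine to prove that stability is undecidable for queueing networks with non-preemptive static priorities. Their construction uses finite buffers that drop jobs, zero service times, exact arrival times, a prepared initial state, and a number of servers that grows with the machine. Ours uses none of these. It must also work with the last-buffer-first priority order of [1], [5], which is known to stabilize underloaded re-entrant lines [11], [12]. We rely on the shared thread pool instead, so we do not address the conjecture in [10] about ordinary networks with infinite buffers.

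We borrow two ideas from verification. Running a machine under a growing budget, so that simulation errors only waste budget, comes from work on reset nets and lossy counter machines [13], [14]. Replacing a zero test by a decrement that saturates at zero is due to Raskin and Van Begin [15]. Our main task is to make independent chains carry out such a simulation when their release times are adversarial. For this we use Sidon sets, that is, sets of integers with distinct pairwise differences.

## III. Background and System Model

We use the model of [1] with a dedicated core for each thread. Time is discrete, and *slot* $t$ is the interval $[t,t+1)$. We write $x^+=\max(x,0)$, coordinatewise for vectors.

**Callbacks.** Each callback has an integer worst-case execution time (WCET). An instance executes without preemption for an integer number of slots between 1 and the WCET. A *unit* callback has WCET 1.

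**Chains.** A chain is a finite sequence of callbacks with a period $T$. Its instances are released at least $T$ apart. The first callback is ready at the release, and each later one is ready when its predecessor finishes. No instance is dropped, and instances of one callback start in release order.

**Groups.** Each callback belongs to one mutually-exclusive group, which runs at most one callback instance at a time. We do not need reentrant groups. The utilization of a group is the sum of WCET$/T$ over its callbacks.

**Executor.** There are $m$ threads. Priorities follow Algorithm 1 of [1]: chains are totally ordered, and within a chain later callbacks have higher priority. At each time, after completions and releases, free threads repeatedly take the highest-priority ready instance whose group is not running.

**Response times.** A *run* starts from the empty system at time 0 and is determined by the release and execution times. Let $R(\Gamma)$ be the supremum of the response times of all chain instances in all runs of a system $\Gamma$. Let $R^{\rm sync}(\Gamma)$ be the same supremum over runs in which each chain is released at $0,T,2T,\dots$

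A callback instance is *pending* if it is ready or running, and a group is pending if it contains such an instance. The *head* of a pending group in slot $t$ is its unfinished instance started before $t$, if there is one. Otherwise it is its highest-priority ready instance.

## IV. Challenges in Encoding a Computation

We first show that nothing can be encoded if threads are plentiful. This is essentially the stability theorem of Lu and Kumar [11]. We adapt the fluid proof of Dai and Weiss [12] to our model.

**Theorem 1.** *If $m$ is at least the number of groups and every group has utilization below 1, then $R(\Gamma)<\infty$.*

*Proof.* Every pending group runs. We use induction over chains in decreasing priority. Fix a chain of period $T$. The higher-priority chains have bounded response times. They therefore occupy a group for at most $uL+O(1)$ of any $L$ consecutive slots, where $u$ is their utilization in it.

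Suppose that the number of unfinished instances of our chain is unbounded. For each $K$, take a run and the first time $t_K$ at which this number is $2K$. On $[t_K-K,t_K]$ it stays between $K$ and $2K$. Divide time and counts by $K$.

By the Arzelà–Ascoli theorem, along a subsequence the queue lengths, cumulative completions and cumulative releases converge uniformly on $[0,1]$. Call the Lipschitz limits $q_l$, $D_l$ and $A$, where $l$ indexes the callbacks. Then $\sum_l q_l\ge1$ and $\sum_l q_l(1)\ge\sum_l q_l(0)$.

At an interior point where all these functions are differentiable, let $k$ be the last callback with $q_k>0$. For $l>k$ we have $q_l=q_l'=0$, so $D_l'=D_k'$. Near this point the group of $k$ is always busy and starts nothing of lower priority than $k$. Hence $1\le u+wD_k'$, where $w$ is the chain's total WCET in that group. Since $u+w/T<1$, we get $D_k'>1/T\ge A'$. Thus $\sum_l q_l$ has negative derivative almost everywhere, a contradiction.

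The backlog is therefore bounded. At each callback, the oldest unfinished instance waits only for one started callback and for higher-priority chains. It finishes in bounded time, and hence so does every instance. ∎

From now on there are $m+1$ groups. A slot is *full* if all groups are pending in it.

**Lemma 1.** *In a slot that is not full, every pending group runs its head. In a full slot exactly one group does not run. Among the groups whose head has not started, it is the one whose head has the lowest priority.*

*Proof.* Started heads keep their threads. The other threads take the remaining heads in priority order, and they run out only if $m+1$ groups are pending. ∎

We say that this group is *stalled*. Stalls let an underloaded group accumulate work, so its backlog can serve as a counter. Three difficulties remain.

- **Releases are adversarial.** We cannot impose a common clock. We arrange that a period contains many stalls only if the chains are aligned in a way that encodes a legal step.
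- **The simulation can be interrupted.** It may then resume in any control state. We arrange that an interruption drains more backlog than it can gain.
- **Counters have the lowest priority.** They must nevertheless influence the control state. We read them through the one slot of blocking that a callback of length 2 can cause.

## V. Proposed Reduction

We first put counter machines into a form that tolerates interruptions (Sec. V-A). We then define the system (Sec. V-B) and describe its runs (Sec. V-C). Finally, we bound its response times from above (Sec. V-D) and from below (Sec. V-E).

### A. Counter Machines with a Budget

A two-counter machine $\mathcal M$ is deterministic and starts in state $q_0$ with both counters zero. Each state either halts, increments a counter, or branches on whether a counter is zero and decrements it if it is not. Let $N=N(\mathcal M)\le\infty$ be the supremum of the sum of its counters.

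It is undecidable whether $N<\infty$. Indeed, a machine with $N=\infty$ does not halt, and one with $N<\infty$ can be simulated until it halts or repeats a configuration. Deciding finiteness would thus decide halting, which is impossible [16].

We define a *program* with three counters, the third being the budget. Its states are those of $\mathcal M$ and two more, *spent* and *clear*. A transition $a$ has a source, a vector $v(a)$ and a target, and is either *strict* or *lenient*. With unit vectors $\mathbf u_1,\mathbf u_2,\mathbf u_3$, the transitions are:

| Purpose | Source, vector, target | Type |
|---|---|---|
| $q$ increments counter $i$, goes to $q'$ | $q,\ \mathbf u_i-\mathbf u_3,\ q'$ | strict |
| $q$ finds counter $i$ positive, goes to $q'$ | $q,\ \mathbf u_3-\mathbf u_i,\ q'$ | strict |
| $q$ finds counter $i$ zero, goes to $q''$ | $q,\ -\mathbf u_i,\ q''$ | lenient |
| stop, from any state $q$ of $\mathcal M$ | $q,\ -\mathbf u_3,$ spent | lenient |
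| grow | spent, $\mathbf u_3,$ clear | strict |
| empty counter $i\in\{1,2\}$ | clear, $\mathbf u_3-\mathbf u_i,$ clear | strict |
| restart | clear, $-\mathbf u_1-\mathbf u_2,\ q_0$ | lenient |

Firing $a$ changes $n\in\mathbb N^3$ to $(n+v(a))^+$. The firing *underflows* if $n+v(a)$ has a negative entry.

An *episode* is a finite or infinite path of firings in which a strict transition may underflow only as the last firing. A *history* is a sequence of episodes, each starting in an arbitrary state. The first starts from the zero vector. If one ends with $n$, the next starts from $(n-(2,2,2))^+$.

**Lemma 2.**

*(a) In every history the counter sum is at most $N+2$.*

*(b) There is an episode from the zero vector that begins with restart, has no strict underflow, and visits $(0,0,\sigma)$ for every integer $0\le\sigma\le N$.*

*Proof.* (a) Let $N<\infty$. Consider an episode with initial sum at most $N$, and set aside a final strict underflow. Then only grow raises the sum, and after the first grow the sum is at most $N+1$.

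Consider two consecutive grows. If a lenient transition between them lowers the sum, then the sum after the second is at most the sum after the first. Otherwise, each lenient transition finds zero in every counter that it decrements. Restart then leaves some $(0,0,\sigma)$, the first two counters follow $\mathcal M$ exactly, and stop finds the budget zero. So $\sigma\le N$, and the second grow gives at most $N+1$.

A final strict underflow adds at most 1, so the sum stays at most $N+2$. Passing to the next episode lowers a sum $\sigma$ by at least $\min(\sigma,2)$. The next initial sum is therefore at most $N$ again.

(b) From state $q_0$ and $(0,0,\sigma)$ with $\sigma\le N$, follow $\mathcal M$ until its counters first sum to $\sigma$. Then stop, grow, empty both counters and restart. This reaches $q_0$ with $(0,0,\sigma+1)$. ∎

### B. Chains and Groups

Number the transitions $0,\dots,h-1$ and put $J=7h$.

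**Links.** A *link* is a triple $e=(a',d,a)$ in which the target of $a'$ is the source of $a$, $d\in\{0,\dots,6\}$, and $d=6$ if $a'$ is strict. It represents firing $a$ after $a'$, where $d$ is the outcome of an underflow test on $a'$. Its *offsets* are

$$(o_1(e),\dots,o_7(e))=(0,\,0,\,0,\,0,\,d,\,J+7a,\,J+7a').$$

The offsets determine the link. They lie in $[0,2J)$, and each coordinate varies by at most $J$ over all links.

**Marks.** For each link $e=(a',d,a)$ and each $j\in\{1,2,3\}$ we need a set $S_{e,j}$ of integers with

$$|S_{e,j}|=24+8v_j(a). \tag{1}$$

Let $\nu$ be the sum of all these sizes and let $\Lambda=2J+202$. The *marks* are

$$s_i=\Lambda(1+i+2\nu i^2)+(i\bmod 2),\qquad 0\le i<\nu .$$

Distribute them in consecutive blocks, first to all sets $S_{e,1}$, then to all $S_{e,2}$, then to all $S_{e,3}$. Put $S_e=S_{e,1}\cup S_{e,2}\cup S_{e,3}$, so that $48\le|S_e|\le96$.

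*Zone* $j$ is the smallest interval of slots $[\alpha_j,\beta_j)$ containing all sets $S_{e,j}$. Consecutive marks differ by more than 200. Each $S_{e,j}$ begins with an even mark and alternates in parity, so $\alpha_j$ is even.

For marks $s\ne s'$ and marks $u,u'$,

$$|(s-s')-(u-u')|\le J\ \Longrightarrow\ u=s\text{ and }u'=s'. \tag{2}$$

To see this, note that $s_i-s_k$ is within 1 of $\Lambda(i-k)(1+2\nu(i+k))$. As $\Lambda>J+2$, both pairs in (2) have the same value of $(i-k)(1+2\nu(i+k))$. Its residue modulo $2\nu$ determines $i-k\neq0$, and the value then determines $i+k$.

**Constants.** Put

$$W=s_{\nu-1}+1,\quad P=32W,\quad b=\tfrac34P-28,\quad H_j=\tfrac12P+8j,\quad c_j=P+\alpha_j-H_j .$$

Then $W>2J+200$. Both $P$ and $H_j$ are multiples of 8, and $P/2\le c_j<b$.

**Groups.** There are three counter groups $G_1,G_2,G_3$, seven signal groups $A_1,\dots,A_7$, and ten padding groups $F_1,\dots,F_{10}$. We take $m=19$.

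**Chains.** In a callback sequence, the name of a group denotes a unit callback in that group. A barred name denotes a callback of WCET 2, and an exponent denotes repetition.

For each *track* $k\in\{1,\dots,7\}$, let $w_k$ consist of $W$ unit callbacks in positions $0,\dots,W-1$. A position belongs to $A_k$ if it equals $s-o_k(e)$ for some link $e$ and some $s\in S_e$. All other positions belong to $F_k$.

The system $\Gamma_{\mathcal M}$ has the following chains, in decreasing priority.

| Chain | Period | Callbacks |
|---|---|---|
| tester $Y$ | $P$ | $w_4\;F_4^{P/2-W}\,(F_4G_1G_1)^2(F_4G_2G_2)^2(F_4G_3G_3)^2\,F_5^{P/2-18}\;w_5$ |
| selector $X$ | $P$ | $\bar F_6^{\,J}\;w_6\;F_6^{P/2-W}\,F_7^{P/2}\;w_7$ |
| covers $B_1,B_2,B_3$ | $P$ | $w_j\;F_j^{H_j-W}\;G_j^{c_j}\;F_{7+j}^{\beta_j-\alpha_j}\;G_j^{b-c_j}$ |
| fillers, $k=1,\dots,10$ | $P$ | $F_k^W$ |
| counters $Z_1,Z_2,Z_3$ | 8 | $\bar G_j$ |

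We call $Y$, $X$ and the covers *control chains*. A *frame* of track $k$ is the interval in which one instance executes $w_k$. A block $F_4G_jG_j$ is a *visit* of the tester. The cover $B_j$ is *parked* while it is in $F_{7+j}$.

The utilization of $G_j$ is $\frac14+\frac{b+4}{P}=1-\frac{24}{P}$. For $k\le7$, the groups $A_k$ and $F_k$ together receive at most $18W$ units of work per period. Each $F_{7+j}$ receives at most $2W$. So every group has utilization below 1, and the total utilization is below 8.

There are at most $7h^2$ links, so $P=O(h^7)$. The construction takes polynomial time.

The backlog of $Z_j$ will represent eight times counter $j$. Left alone, it falls by 24 per period. Aligning the frames according to a link causes the number of stalls in (1), for a net change of $8v_j(a)$.

### C. Structure of a Run

The next lemmas apply to every run of $\Gamma_{\mathcal M}$.

**Lemma 3.** *A group with a pending control callback is never stalled, and control callbacks wait only in $G_1,G_2,G_3$. A control instance released at $r$ finishes by $r+3P/2$ and has the following timing.*

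*(a) Frames have length $W$. Those of tracks 1–4 start at $r$. That of track 5 starts at $r+P+d$, where $d\in\{0,\dots,6\}$ is the tester's total waiting time, called its delay. Those of tracks 6 and 7 start at $r+x$ and $r+x+P$, where $x\in[J,2J]$ is the execution time of $\bar F_6^{\,J}$.*

*(b) The tester runs in $G_j$ for four slots, all in $[r+P/2,\,r+H_j)$. If $d=6$, then $G_j$ is pending throughout $[r+H_j-8,\,r+H_j)$.*

*(c) The cover $B_j$ reaches $G_j$ at $r+H_j$ and is no longer parked at $r+P+\beta_j+10$. It is pending in $G_j$ throughout $[r+H_j,\,r+P+\alpha_j)$ and $[r+P+\beta_j+10,\,r+P+2W)$.*

*Proof.* Consider the run up to the first slot, if any, in which a group with a pending control callback is stalled or two instances of one control chain meet in a group. Until then, a control callback outside the counter groups competes only with lower-priority unit callbacks, so it never waits.

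The tester has the highest priority. In each visit it waits at most one slot, for a started callback of $Z_j$. A visit therefore takes three or four slots. Adding up lengths gives (a) and (b).

The cover $B_j$ waits at most one slot for $Z_j$ on each of its two entries into $G_j$. Within $P$ slots it waits at most eight slots for the tester. Without waiting, it would be parked during $[r+P+\alpha_j,\,r+P+\beta_j)$ and would finish at $r+H_j+b+\beta_j-\alpha_j$. This time lies between $r+P+2W$ and $r+3P/2-10$, which gives (c).

It remains to exclude the two events. By this timing, a control instance uses each group within a fixed interval after its release, of length less than $P$. So two instances do not meet.

In the same way, at most one instance of $B_1$ is in $A_1\cup F_1$. In a full slot it is in $A_1$, so the head of $F_1$ is a filler callback. This head is a unit callback and has not started. By Lemma 1, the stalled group has an unstarted head of at most that priority, and hence no pending control callback. ∎

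Two frames of one track therefore start at least $P-J>2W$ apart.

Call a slot *aligned* if $A_1,\dots,A_7$ are all pending in it. Every stall occurs in an aligned slot, and thus in a frame of every track. A *round* $(t,e)$ occurs if, for each $k$, a frame of track $k$ starts at $t+o_k(e)$.

**Lemma 4.** *Let a frame of track 1, 2 or 3 start at $t$. If there is a round $(t,e)$, then the aligned slots of this frame are exactly $t+S_e$. If there is no round at $t$, the frame has at most one aligned slot.*

*Proof.* The frame meets at most one frame of each track $k$. If it misses a track, it has no aligned slot. Otherwise let the frame of track $k$ start at $f_k$. Every aligned slot is $t+s$ for a mark $s$.

Suppose that $t+s$ and $t+s'$ are distinct aligned slots, and fix $k$. There are links $g,g'$ and marks $u\in S_g$, $u'\in S_{g'}$ with

$$t+s=f_k+u-o_k(g),\qquad t+s'=f_k+u'-o_k(g').$$

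Subtracting and applying (2) gives $u=s$. So $f_k=t+o_k(g)$, where $g$ is the link with $s\in S_g$. This holds for all $k$, so $(t,g)$ is a round. Since offsets determine the link, all aligned slots lie in $t+S_g$.

Conversely, in a round $(t,e)$ every slot of $t+S_e$ is aligned, by the definition of the $w_k$. ∎

A round with link $(a',d,a)$ is said to *fire* $a$.

**Lemma 5.** *Let a round at $t'$ be followed next by a round at $t$ with link $(a',d,a)$. One of the following holds.*

- *Continuation: $t=t'+P$, the earlier round fires $a'$, and the tester released at $t'$ has delay $d$.*
- *Break: $t\ge t'+2P$.*

*Proof.* Both $t'$ and $t$ are releases of $Y$. The frame of track 5 at $t+d$ belongs to an instance released at some $r$ with $|r+P-t|\le6$. Then $r<t$, so $r\le t-P$. Also $r\ge t'-6$, so either $r=t'$ or $r\ge t'+P$. The second case is a break.

In the first case, $t=t'+P+\Delta$ with $0\le\Delta\le6$. Let the earlier round fire $a''$. By Lemma 3(a), a frame of track 7 starts at $t'+P+J+7a''$. The later round has one at $t+J+7a'$. These starts differ by at most $J+6$, so they coincide. Thus $\Delta=7(a''-a')$, which forces $\Delta=0$ and $a''=a'$. The start of the frame of track 5 now shows that the delay is $d$. ∎

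### D. Upper Bound for All Runs

Fix $j\in\{1,2,3\}$. Let $r_0<r_1<\cdots$ be the releases of $B_j$, and put $\theta_i=r_i+H_j$. Let $Q_j(t)$ be the total remaining WCET at time $t$ of the unfinished instances of $Z_j$ released before $t$.

Let $U(s,t)$ count the slots of $[s,t)$ in which $G_j$ runs $B_j$ or is stalled. Define

$$\lambda=\tfrac34-\tfrac4P,\qquad \Phi(s,t)=U(s,t)-\lambda(t-s),$$

$$x_i=\Phi(\theta_{i-1},\theta_i),\qquad y_0=0,\qquad y_i=(y_{i-1}+x_i)^+\quad(i\ge1).$$

Here $\lambda$ is the capacity that $Z_j$ and $Y$ leave in $G_j$, so $x_i$ measures excess demand. For $p<i$ we have

$$x_{p+1}+\dots+x_i\le y_{i-1}+x_i\le y_i. \tag{3}$$

**Lemma 6.** *Let $i\ge1$. If there is no round at $r_i$, then $x_i\le-23$. If a round at $r_i$ fires $a$, then $x_i\le8v_j(a)$. If in addition $r_i-r_{i-1}\ge P+200$, then $x_i\le8v_j(a)-16$.*

*Proof.* Put $\Delta=r_i-r_{i-1}-P\ge0$. The interval $[\theta_{i-1},\theta_i)$ contains exactly $b$ slots of $B_j$ in $G_j$ and exactly one frame of track $j$. If $G_j$ is stalled $\sigma$ times in this frame, then

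$$x_i=\sigma-24-\lambda\Delta. \tag{4}$$

Without a round, $\sigma\le1$ by Lemma 4. With a round and $\Delta\ge200$, we get $x_i\le96-24-100\le8v_j(a)-16$.

Finally, consider a round $(r_i,e)$ with $\Delta<200$. A mark $s$ outside zone $j$ satisfies either $s+\Delta<\alpha_j$ or $\beta_j+10\le s+\Delta<2W$. By Lemma 3(c), the cover released at $r_{i-1}$ is pending in $G_j$ in slot $r_i+s$. So $G_j$ can be stalled only in $r_i+S_{e,j}$, and (1) gives $x_i\le8v_j(a)$. ∎

**Lemma 7.**

*(a) For all $t$, $Q_j(t)\le\sup_i y_i+b+106$, where an empty supremum is 0.*

*(b) If a tester released at $r_i$ has delay 6, then $i\ge1$ and $y_{i-1}+x_i>-8$.*

*Proof.* If $G_j$ is not pending in slot $t-1$, then $Q_j(t)=0$. Otherwise take the smallest $s$ such that $G_j$ is pending throughout $[s,t)$, and put $\ell=t-s$. Then $Q_j(s)=0$.

In this interval $Z_j$ releases at most $2\lceil\ell/8\rceil\le(\ell+7)/4$ units of work. The tester uses at most $4(\ell/P+2)$ slots of $G_j$. If $t-H_j$ is a release of the tester, Lemma 3(b) improves this to $4(\ell/P+1)$. Every other slot is used by $Z_j$ or counted in $U$. Hence

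$$Q_j(t)\le\Phi(s,t)+\begin{cases}23/4&\text{if }t-H_j\text{ is a release of }Y,\\ 10&\text{in any case.}\end{cases} \tag{5}$$

Suppose that $[s,t]$ contains some $\theta_p$, and take the first. We claim that

$$\Phi(s,\theta_p)\le-\min\{W,\ \lambda(\theta_p-s)\}. \tag{6}$$

This is clear if $U(s,\theta_p)=0$. In slot $s-1$ the preceding instance of $B_j$, if there is one, is parked or finished. If $U(s,\theta_p)>0$, then that instance is parked or a stall is still to come in the frame at $r_p$. In both cases $s\le r_p+2W$, so $\theta_p-s\ge14W$. Also $U(s,\theta_p)\le b-c_j+96\le9W$. As $14\lambda>10$, (6) follows.

For (a), cut $[s,t)$ at the points $\theta_k$. The first piece contributes at most 0 to $\Phi$ by (6). The complete pieces contribute at most $\sup_i y_i$ by (3). The last piece, or the whole interval if there is no cut, contributes at most $b+96$. Now apply (5).

For (b), take $t=\theta_i$. Lemma 3(b) gives $t-s\ge8$, and (5) gives $\Phi(s,t)\ge-23/4$. Since $8\lambda>23/4$, (6) rules out $p=i$. Thus $p<i$, and (3) and (6) give $y_{i-1}+x_i\ge-23/4$. ∎

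We now attach a counter vector to the run. Start from zero and fire the transitions of the rounds in order. At each break, replace $n$ by $(n-(2,2,2))^+$.

**Lemma 8.** *These firings, split at the breaks, form a history. For each $j$ and all $i$, $y_i\le8(N+2)$.*

*Proof.* Suppose that a round at $r_i$ fires $a$ from the vector $n$. We show by induction over rounds that, if $i\ge1$,

$$y_{i-1}+x_i\le8\,(n_j+v_j(a)). \tag{7}$$

It follows that $y_i$ is at most eight times counter $j$ after the firing. This consequence also holds for $i=0$.

For the first round, all earlier $x_k$ are negative. So $y_{i-1}=0$, and Lemma 6 gives (7). Otherwise let the previous round be at $r_{i'}$ and leave the vector $n'$.

- In a continuation, $i'=i-1$ and $n=n'$. Lemma 6 gives (7).
- In a break with $i'<i-1$, there is no round at $r_{i'+1},\dots,r_{i-1}$. Hence $y_{i-1}\le(8n'_j-23)^+\le8n_j$, and Lemma 6 gives (7).
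- In a break with $i'=i-1$, we have $r_i-r_{i-1}\ge2P$. Hence $y_{i-1}+x_i\le8(n'_j-2+v_j(a))$, which implies (7).

Between breaks, the transitions form a path by Lemma 5. Suppose that a strict transition $a$ is followed by a continuation. The next link has $d=6$, so the tester released at the round that fires $a$ has delay 6. Lemma 7(b) and (7) give $n_j+v_j(a)>-1$ for every $j$. Thus $a$ does not underflow, and the firings form a history.

Lemma 2(a) now bounds $y_i$ at rounds. At other indices $y_i$ does not increase. ∎

**Lemma 9.** *$R(\Gamma_{\mathcal M})\le40N+13P$.*

*Proof.* Let $N<\infty$. Control instances finish within $3P/2$. An interval of length $L$ meets at most $L/P+2$ frames of track 1, each with at most 96 stalls. Likewise, at most $L/P+2$ instances of a control chain use a given group during it.

Consider the first $L$ slots of a maximal interval in which $F_k$ is pending. Counting control work, filler work and stalls gives

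$$L\le(18W+96)(L/P+2)\le\tfrac35(L+2P).$$

So $L\le3P$, and every filler instance finishes within $3P$.

By Lemmas 7(a) and 8, $Q_j(t)+2\le8N+P$ for all $t$. If an instance of $Z_j$ is pending for $L$ slots, then

$$L\le8N+P+(b+4+96)(L/P+2)\le8N+P+\tfrac45(L+2P).$$

Hence $L\le40N+13P$. ∎

### E. Lower Bound for Synchronous Releases

**Lemma 10.** *$R^{\rm sync}(\Gamma_{\mathcal M})\ge8N$.*

*Proof.* Let $a_0,a_1,\dots$ be the episode of Lemma 2(b), and let $n^i$ be the vector after $a_i$. Release all chains periodically from time 0, so that $\theta_i=iP+H_j$. Let the first $J$ callbacks of selector instance $i$ take $J+7a_i$ slots in total. All other callbacks execute for their WCET.

Let $d_i$ be the delay of tester instance $i$. We prove two claims by induction on $i$:

1. $Q_j(\theta_i)=8n^i_j$ for each $j$.
2. If $a_i$ is strict, then $d_i=6$.

Note that $Q_j(t)$ is even exactly when no callback of $Z_j$ is half executed at $t$. Call a slot *free* if $G_j$ is not stalled and runs neither $Y$ nor $B_j$. A free slot is *unused* if $Z_j$ does not run in it.

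*Draining.* Suppose that $u-1$ is the last unused slot before $\theta_i$, and that $[u,\theta_i)$ contains no stall of $G_j$ and no slot of $B_j$ in $G_j$. Put $L=\theta_i-u$. Then $Q_j(u)=0$, and $Z_j$ releases $2\lfloor L/8\rfloor$ units in this interval. At least $(L-4)^+\ge2\lfloor L/8\rfloor$ of its slots are free. Hence $Q_j(\theta_i)=0$.

*Base case.* The group $A_5$ is not pending before time $P$, so there is no stall before $\theta_0$. Slot 2 is unused, and draining gives $Q_j(\theta_0)=0$. The transition $a_0$ is lenient.

*Stalls.* Let $i\ge1$. By induction, $e=(a_{i-1},d_{i-1},a_i)$ is a link, and by Lemma 3(a) there is a round $(iP,e)$.

At $\theta_{i-1}$ the tester has left $G_j$ and $Q_j$ is even. So $B_j$ runs without waiting until it parks at $iP+\alpha_j$. By then $Z_j$ has accumulated at least $P/8=4W$ units, and it stays pending while $B_j$ is parked.

Consider a slot $iP+s$ with $s\in S_{e,j}$. All signal groups are pending. Every $F_k$ holds the filler released at $iP$, and the other two counter groups hold their covers. The slot is therefore full. By Lemma 1, $G_j$ is stalled in it unless a callback of $Z_j$ is half executed.

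Parity excludes this exception. An even number of slots lies between the start of parking and the first mark of $S_{e,j}$. An even number also lies strictly between any two consecutive marks of $S_{e,j}$. The chain $Z_j$ runs in all these slots. So $G_j$ is stalled exactly $24+8v_j(a_i)$ times in $[\theta_{i-1},\theta_i)$.

*Claim 1.* This interval has $P-b-4-24-8v_j(a_i)=P/4-8v_j(a_i)$ free slots, and $Z_j$ releases $P/4$ units in it. If $z$ slots are unused, then

$$Q_j(\theta_i)=8\,(n_j^{i-1}+v_j(a_i))+z .$$

If $z=0$, counter $j$ does not underflow and claim 1 holds. If $z>0$, the unused slots come after the cover has finished, and hence after the frame. Draining gives $Q_j(\theta_i)=0$. Then $n_j^{i-1}+v_j(a_i)<0$, so $n^i_j=0$ and claim 1 holds again.

*Claim 2.* If $a_i$ is strict, it does not underflow, so $z=0$ for every $j$. Take the six visits in order, and suppose that the tester has waited in all earlier ones. The current visit, to $G_j$, then begins in $F_4$ at $u=\theta_i-8$ or $u=\theta_i-4$.

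The interval $[u,\theta_i)$ has four or two free slots, respectively, and all are used. Releases add even amounts and $Q_j(\theta_i)$ is even, so $Q_j(u)$ is even. Slot $u$ is free, so $Z_j$ starts a callback in it, and the tester waits in slot $u+1$. Thus $d_i=6$.

By claim 1 and Lemma 2(b), $Q_3(\theta_i)$ takes the value $8\sigma$ for every integer $0\le\sigma\le N$. The instance of $Z_3$ released at that time waits at least $8\sigma$ slots. ∎

Combining the two bounds gives our main result.

**Theorem 2.** *In the model of Sec. III, one can construct in polynomial time, from any two-counter machine $\mathcal M$, a system $\Gamma_{\mathcal M}$ with 18 chains and 20 mutually-exclusive groups such that:*

- *every WCET is 1 or 2, and every period is 8 or $P$, where 8 divides $P$;*
- *every group has utilization below 1, and the total utilization is below 8;*
- *on 19 threads,*
$$8N(\mathcal M)\ \le\ R^{\rm sync}(\Gamma_{\mathcal M})\ \le\ R(\Gamma_{\mathcal M})\ \le\ 40N(\mathcal M)+13P;$$
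- *on 20 threads, $R(\Gamma_{\mathcal M})\le13P$.*

*Proof.* The first two items were checked in Sec. V-B, and the third follows from Lemmas 9 and 10. On 20 threads there are no stalls, so (4) gives $y_i=0$ for all $i$. The calculation in Lemma 9 then applies with 0 in place of $N$. ∎

The bounds for 19 threads extend to any $m>19$. Add $m-19$ padding groups, each with only a filler. The proofs are unchanged.

## VI. Consequences for Response-Time Analysis

This section concerns the systems of Theorem 2 on 19 threads, in the model of Sec. III. That theorem bounds both $R^{\rm sync}$ and $R$. Each result therefore holds for synchronous periodic chains, for periodic chains with unknown offsets, and for sporadic chains.

### A. Analyses That Compute Bounds

**Theorem 3.** *For these systems, it is undecidable whether the worst-case response times are finite. No total computable function of the system bounds them whenever they are finite.*

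*Proof.* By Theorem 2, they are finite exactly when $N<\infty$. Given a computable bound $f$, we could simulate $\mathcal M$ until it halts, repeats a configuration, or has a counter sum above $f(\Gamma_{\mathcal M})/8$. This would decide whether $N<\infty$. ∎

Thus every sound analysis that always terminates fails to give a finite bound for some system that has one. It is equally undecidable whether some finite queue depth suffices for all runs, because the backlog is unbounded exactly when $N=\infty$.

### B. Tests Based on Recurrences

The tests in [1] take deadlines as input, and one might hope that long enough deadlines would make them succeed.

Call a schedulability test *linear* if, from a system without its deadlines, one can compute a first-order formula over $(\mathbb N,+,\le)$ that defines the deadline vectors accepted by the test. Such formulas can express sums, minima, maxima, case distinctions, and rounded division by a period. They can also express least fixed points of monotone recurrences built from these operations.

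In particular, the test in Theorem 6 of [1] is linear on dedicated cores. For each chain, it asks for a window $\Delta$ that fits within the deadline and satisfies $dbf(\Delta)<m\Delta$, where $dbf$ is an expression of this kind.

**Theorem 4.** *For every sound linear test, some system $\Gamma_{\mathcal M}$ has finite worst-case response times but is rejected for every choice of deadlines.*

*Proof.* The theory of $(\mathbb N,+,\le)$ is decidable [17], so we can decide whether the test accepts $\Gamma_{\mathcal M}$ for some deadlines. By soundness, acceptance implies $N<\infty$. If the converse held for all $\mathcal M$, then finiteness of $N$ would be decidable. ∎

### C. Arbitrary Tests with Given Deadlines

With fixed finite deadlines, only finitely many states occur before the first miss, so schedulability is decidable. However, even a very weak approximation is hard.

**Theorem 5.** *For these systems, with deadlines written in binary, it is PSPACE-hard to distinguish the case that all deadlines are met in every run from the case that response times are unbounded.*

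*Proof.* It is PSPACE-hard to decide whether a deterministic Turing machine accepts within $p$ binary tape cells, where $p$ is given in unary. Let $\pi_1,\dots,\pi_p$ be the first $p$ primes and let $N_0$ be their product, which has polynomially many bits.

We use the usual prime encoding [16]. Counter 1 of $\mathcal M$ holds the product of those $\pi_k$ whose cell contains 1. The Turing machine's state and head position are kept in the finite control.

To read cell $k$, move counter 1 to counter 2 while counting modulo $\pi_k$. To write it, move the value back, multiplying or dividing by $\pi_k$ if needed. This takes polynomially many states, and the counter sum never exceeds $N_0$. On acceptance, let $\mathcal M$ increment a counter forever.

Then $N=\infty$ if the Turing machine accepts, and $N\le N_0$ otherwise. Give every chain the deadline $40N_0+13P$ and apply Theorem 2. ∎

Unless P = PSPACE, no sound polynomial-time test can therefore promise to accept every schedulable system after its deadlines are stretched by a fixed factor, however large.

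## VII. Conclusion

We showed that the pessimism in analyzing the priority-driven ROS 2 multi-threaded executor cannot be made finite on all systems, in the discrete-time model with mutually-exclusive groups and unbounded queues. With a thread for every group, underloaded groups have finite response times. With one thread fewer, finiteness is undecidable.

The proof has several limits. It uses the fact that a unit callback takes exactly one slot, so it does not cover zero or fractional execution times. The chains are long, and three groups have utilization close to 1, so guarantees that assume a fixed utilization margin are not excluded. We also leave open the cases of fewer than 19 threads and of the standard ReadySet policy.
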